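\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Optimal Joint Modeling of Continuous and Binary Responses with Mislabeled Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a continuous and a binary response are recorded together, the first may contain outliers and the second may be mislabeled. We determine the minimax error for the standard sparse joint model of such data and attain it in linear time. The main finding is that mislabeling does not affect the rate. With $s$-sparse coefficients and $p$ predictors, all parameters can be estimated at the clean-data rate $r=\sqrt{s\log(ep/s)/n}$ once $n\gtrsim s\log(ep/s)$. The probability of a wrong label may depend arbitrarily on the predictors, the true label and the continuous response. It only needs to be bounded by a constant below one half, and this threshold is exact. The design is any nondegenerate sub-Gaussian distribution, the variance is unknown, and no initial estimate is required. If the two responses are contaminated at levels $\epsilon_y$ and $\epsilon_z$, with $\epsilon_y$ small, the minimax error is $r+\epsilon_y$ for the regressions and $r+\min(\epsilon_y,\epsilon_z)$ for the classifier. The proof rests on an exponentially tilted score that points toward the true parameter from every starting point.
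\end{abstract}

\section{Introduction}

A wafer leaving a lapping machine is judged by a continuous measurement of its thickness variation and by a pass/fail flag. Deng and Jin (2015) and Kang et al.\ (2018) model such a pair jointly, with a logistic regression for the flag and one linear regression for each of its values. Wang, Jin and Kang (2026) observe that the measurement often has outliers and that the flag is sometimes wrong. They fit the model by minimizing an $\ell_1$-penalized density power divergence (DPD; Basu et al., 1998) and report good results in simulations. Their theorem concerns the unpenalized estimator in fixed dimension. It does not bound the error caused by contamination, or show that their nonconvex algorithm finds the estimator.

The question behind that work is therefore open: \emph{how much robustness is gained by modeling the two responses together, and can the gain be realized in high dimensions?} With clean data the likelihood factorizes, and the continuous response adds no information about the classifier. We show that with mislabeled data it turns an inconsistent analysis into a rate-optimal one.

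\subsection{Review of Existing Methods}

Regression with a misclassified binary variable has a long history, which includes the switching regressions of Lee and Porter (1984). Chen, Hu and Lewbel (2008) and Hahn and Xia (2016) show that restrictions on the regression error can identify the model without validation data. The idea that the mixture structure corrects misclassification comes from this literature. These works treat fixed dimension and assume that mislabeling is unrelated to the regression error.

A second approach uses the labels alone. For bounded instance-dependent (Massart) noise, Diakonikolas, Gouleakis and Tzamos (2019) and Chen et al.\ (2020) give efficient classifiers without distributional assumptions. The logistic coefficients, however, are not identified from such labels; see Im and Grigas (2023) for a related lower bound. Auxiliary variables available during training are known to help in practice (Collier et al., 2022).

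A third approach discards the labels and fits a mixture of two regressions. High-dimensional guarantees then concern the global optimum of a nonconvex likelihood (St\"adler et al., 2010), or EM started near the truth (Wang et al., 2015). Global algorithms for mixtures with covariate-dependent weights use Gaussian or Gaussian-mixture predictors and do not exploit sparsity (Makkuva et al., 2019; Candocia et al., 2026). There is also a computational barrier. For a symmetric mixture with Gaussian design and $s\ll\sqrt p$, statistical query bounds, reductions and low-degree bounds all indicate that efficient algorithms need about $s^2$ samples (Fan et al., 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). Azar and Nadler (2024) show that correctly labeled samples can remove the analogous barrier for sparse Gaussian mixtures.

For a single regression with clean predictors, outliers in the response are well understood (Dalalyan and Thompson, 2019; Diakonikolas et al., 2026).

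\subsection{Our Contribution}

We give an estimator that takes $O(np)$ operations and attains the clean-data rate from order $s\log(ep/s)$ mislabeled samples (Theorem~\ref{thm:upper}). Both responses are needed for this. The labels alone do not identify the classifier, and the continuous response alone faces the $s^2$ barrier, whose hard instances satisfy our assumptions. To our knowledge, no earlier method achieves this under mislabeling that depends on the predictors and the outcome, even for Gaussian designs.

We prove matching lower bounds at every design (Theorem~\ref{thm:lower}). They show that the classifier pays only for the cleaner of the two responses, and that the data cannot always reveal which one is cleaner. For Gaussian designs we also determine how strong the association between the responses must be for joint modeling to help (Theorem~\ref{thm:weak}). The main new tool is the pointwise inequality in Lemma~\ref{lem:tilt}.

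Section~\ref{sec:model} states the model and the results. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:conc} concludes. All proofs are in the supplementary material.

\section{Contamination Model and Minimax Rates}\label{sec:model}

We code the binary response as $z\in\{-1,1\}$. Write $\Lambda(k)=1/(1+e^{-k})$ and $T(k)=2\Lambda(k)-1$. For predictors $x\in\R^p$, the joint model is
\[
\Pb(z=1\mid x)=\Lambda(x^\top\eta),\qquad
y\mid x,z\sim
\begin{cases}N(x^\top\beta,\sigma^2),&z=1,\\ N(x^\top\omega,\sigma^2),&z=-1.\end{cases}
\]
Put $\mu=(\beta+\omega)/2$, $\delta=(\beta-\omega)/2$ and $\theta=(\mu,\delta,\eta,\sigma)$. The responses depend on $x$ and $\theta$ through
\[
u=A_x\theta:=(x^\top\mu,\;x^\top\delta,\;x^\top\eta,\;\sigma)=(m,d,k,\sigma),
\]
so that $y\mid x,z\sim N(m+zd,\sigma^2)$. A prime marks a trial value, as in $u'=A_x\theta'=(m',d',k',\sigma')$. The norm $\|\cdot\|$ is Euclidean, and $\psi_2$ and $\psi_1$ denote the sub-Gaussian and sub-exponential norms. Fix $B\ge2$ and $2\le s\le p$.

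\begin{itemize}
\item[A1.] \textbf{Design.} $\|x^\top v\|_{\psi_2}\le B\|v\|$ for all $v\in\R^p$.
\item[A2.] \textbf{Sparsity.} Each of $\beta,\omega,\eta$ has at most $s$ nonzero entries and norm at most $B$, and $1/B\le\sigma\le B$.
\item[A3.] \textbf{Association.} $\E[d^2xx^\top]\succeq B^{-1}I_p$.
\end{itemize}

The predictors may be discrete, skewed or correlated, and may include an intercept. Their law is unknown. Some condition like A3 is needed: if $d\cdot x^\top v=0$ almost surely, then moving $\eta$ along $v$ does not change the law of $(x,y)$.

We observe $n$ independent copies of $(x,\tilde y,\tilde z)$. The recorded pair $(\tilde y,\tilde z)$ is produced from $(x,y,z)$ by an unknown random mechanism, subject to two conditions.

\begin{itemize}
\item[C1.] \textbf{Contamination levels.} The functions $e_y(x)=\Pb(\tilde y\ne y\mid x)$ and $e_z(x)=\Pb(\tilde z\ne z\mid x)$ satisfy $\E e_y^2\le\epsilon_y^2$ and $\E e_z^2\le\epsilon_z^2$.
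\item[C2.] \textbf{Bounded mislabeling.} $\Pb(\tilde z\ne z,\ \tilde y=y\mid x,y,z)\le\pi_z$, where $\pi_1+\pi_{-1}<1$.
\end{itemize}

Condition C1 is a mean-square conditional neighborhood in the manner of Bickel (1984). It covers contamination of randomly chosen rows and lets the rate vary with $x$. Outlying values of $\tilde y$ are arbitrary, as are the labels attached to them. Condition C2 covers every mislabeling mechanism with error probability at most $0.49$. It also covers an inspection that raises no false alarms but misses up to $99\%$ of defects, selected by $x$ and $y$.

We first note that down-weighting mislabeled samples does not remove their effect.

\begin{proposition}\label{prop:dpd}
Assume A1--A3 and $\eta\ne0$. Let $\tilde y=y$, and flip each label independently with probability $\epsilon>0$. For every $0<\alpha\le2$, the true parameter is not a stationary point of the population joint DPD criterion with exponent $\alpha$.
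\end{proposition}

This includes the choice $\alpha=1$ of Wang, Jin and Kang (2026). Our main result shows that the bias can be avoided. Throughout, $N\ge s\log(ep/s)$ is arbitrary and $r=\sqrt{N/n}$. Positive constants $c,C$ depend only on $B$ and $\pi_{\pm1}$.

\begin{theorem}\label{thm:upper}
There are estimators $\hat\theta$ and $\check\eta$, computed from the data and $(s,B,\pi_1,\pi_{-1})$ in $O(np)$ operations, with the following property. Under A1--A3 and C1--C2, if $r+\epsilon_y\le c$, then with probability at least $1-e^{-N}$,
\begin{align}
\|\hat\beta-\beta\|+\|\hat\omega-\omega\|+\|\hat\eta-\eta\|+|\hat\sigma-\sigma|&\le C(r+\epsilon_y),\label{eq:main}\\
\|\check\eta-\eta\|&\le C(r+\epsilon_z).\label{eq:label}
\end{align}
\end{theorem}

The level $\epsilon_z$ does not appear in \eqref{eq:main}. The estimator $\check\eta$ is a sparse logistic fit to the recorded labels. Using $\hat\eta$ when $\epsilon_y\le\epsilon_z$, and $\check\eta$ otherwise, gives the rate $r+\min(\epsilon_y,\epsilon_z)$.

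Let $r_0=\sqrt{s\log(ep/s)/n}$. We call a quantity $a$ a \emph{lower bound} for a parameter if every estimator has error at least $ca$, with probability at least $c$, for some admissible $\theta$ and contamination mechanism.

\begin{theorem}\label{thm:lower}
Fix any design satisfying A1, and suppose that $\theta_0$ satisfies A2--A3 with $(s/2,B/2)$ in place of $(s,B)$. Let $r_0,\epsilon_y,\epsilon_z\le1$.
\begin{enumerate}
\item Over the class A2--A3, C1--C2, the rate $r_0+\epsilon_y$ is a lower bound for $\beta$ and for $\omega$, and $r_0+\min(\epsilon_y,\epsilon_z)$ is a lower bound for $\eta$.
\item If $\pi_1+\pi_{-1}\ge1$ were allowed, then $(\beta,\omega,\eta)$ and $(\omega,\beta,-\eta)$ could be indistinguishable, even with $\epsilon_y=0$.
\item Let $0<\epsilon\le\min(\pi_1,\pi_{-1})/2$, and form $\theta_1$ by replacing $\eta_0$ with $(1-\epsilon)\eta_0$. A single law of the recorded data arises both from $\theta_0$ with $(\epsilon_y,\epsilon_z)=(0,\epsilon)$ and from $\theta_1$ with $(\epsilon_y,\epsilon_z)=(\epsilon,0)$.
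\end{enumerate}
\end{theorem}

Part 3 limits any data-driven tuning. The classifier can be estimated consistently if $y$ is known to be clean, or if $z$ is known to be clean. It cannot be estimated consistently if we know only that one of the two is clean.

The next result lets the association between the responses tend to zero.

\begin{theorem}\label{thm:weak}
Let $x\sim N(0,I_p)$. Assume A2, C1, $\|\eta\|\ge1/B$ and $\|\delta\|=\Delta$, where $\Delta\in(0,1]$ is given. If $r+\epsilon_y+\epsilon_z\le c$, there are estimators computable in $O(np)$ operations whose errors, with probability at least $1-e^{-N}$, are at most
\[
C(r+\epsilon_y)\ \text{ for $\beta$ and $\omega$},\qquad
C\min\Big\{r+\epsilon_z,\ \frac{r+\epsilon_y}{\Delta}\Big\}\ \text{ for $\eta$}.
\]
The estimator of $\eta$ is chosen according to which term of the minimum is smaller. With $r=r_0$, both rates are lower bounds over this class. The constants depend only on $B$.
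\end{theorem}

Thus joint modeling improves the rate for the classifier exactly when $\Delta\epsilon_z\gg r+\epsilon_y$. In this setting the two regressions are estimated at a rate free of $\epsilon_z$, however close together they are.

\section{Optimization Algorithm}\label{sec:alg}

\subsection{Thresholded Iteration}

Every stage uses iterative hard thresholding (Blumensath and Davies, 2009; Jain et al., 2014) with a fresh batch at each step. Let $g(\vartheta)$ be a random vector determined by a trial value $\vartheta$ and one observation. It need not be a gradient. For $j=j_0,j_0-1,\dots,1$, let $\bar g_j$ be its average over $n_j=\lfloor n/(2j^2)\rfloor$ new observations, and update
\begin{equation}\label{eq:iht}
\vartheta\leftarrow\Pi_\Omega H_{Ks}\big(\vartheta-\gamma\,\bar g_j(\vartheta)\big).
\end{equation}
Here $H_{Ks}$ keeps the $Ks$ entries of largest magnitude, and $\Pi_\Omega$ projects onto a closed convex set $\Omega$. The batches use fewer than $n$ observations in total.

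\begin{lemma}\label{lem:iht}
Let $0<a\le L$ and $b\ge0$. Suppose that $\Omega$ has diameter at most $L$, lies in a Euclidean space of dimension at most $4p$, and contains a $6s$-sparse vector $\vartheta^*$. Put $F(\vartheta)=\E g(\vartheta)$. Suppose that for all $\vartheta\in\Omega$ and all $v$, we have $\|v^\top g(\vartheta)\|_{\psi_1}\le L\|v\|$ and
\begin{equation}\label{eq:drift}
\langle F(\vartheta),\vartheta-\vartheta^*\rangle\ge a\big(\|\vartheta-\vartheta^*\|^2-b^2\big),\qquad
\|F(\vartheta)\|^2\le L^2\big(\|\vartheta-\vartheta^*\|^2+b^2\big).
\end{equation}
There are $\gamma,K,C'$, depending only on $(a,L)$, and $j_0=O(\log n)$ such that the following holds when $r\le1/C'$. From any starting point in $\Omega$, the output of \eqref{eq:iht} lies within $3b+C'r$ of $\vartheta^*$ with probability at least $1-e^{-N}/10$.
\end{lemma}

\subsection{The Tilted Score}

The difficulty is to find a $g$ that satisfies \eqref{eq:drift} on the whole parameter space, for every design and every mislabeling mechanism. Following a field that points toward the truth, instead of minimizing a loss, is the strategy of Kakade et al.\ (2011), and of Chandrasekaran et al.\ (2024) for Massart noise. The field below is new to our knowledge.

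Let $\zeta(z)=(z+\pi_1-\pi_{-1})/2$ and $\kappa=(1-\pi_1-\pi_{-1})/2$. For a large constant $t$ and a small constant $\gamma_0>0$, define
\begin{equation}\label{eq:score}
\begin{gathered}
S=2\sinh\{t(y-m')\}\,\exp\big(-t|d'|-t^2\sigma'^2/2\big),\\
G_1=-2S,\qquad G_2=d'-\zeta(z)S,\qquad G_3=\gamma_0\,d'\{m'+d'T(k')-y\}.
\end{gathered}
\end{equation}

To see why this works, compare the true regression values $m\pm d$ with the trial interval $[m'-|d'|,m'+|d'|]$. If both lie inside it, then $S$ is negligible on average. The term $d'$ then shrinks the interval, which is a move toward the truth. If one lies outside, then $S$ dominates and puts its weight on extreme residuals. Almost all extreme residuals of a given sign come from a single class. Their labels therefore identify that class on average, however the wrong labels were chosen.

Let $z^\circ=\tilde z$ if $\tilde y=y$, and $z^\circ=z$ otherwise. The pair $(y,z^\circ)$ is the recorded pair with the outliers repaired.

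\begin{lemma}\label{lem:tilt}
Assume C2 and $t^2|\sigma'^2-\sigma^2|\le1$, and evaluate \eqref{eq:score} at $(y,z^\circ)$. Let $q=\min_{j=\pm1}\Pb(z=j\mid x)$, $\lambda=\log(2/q)$ and $R=|m-m'|+|d|+|d'|$. For every $x$, $m'$ and $d'$,
\[
\E\big[G_1(m'-m)+G_2(d'-d)\mid x\big]\ge\frac{(m'-m)^2+(d'-d)^2}{2}
-\frac1t\Big(\frac{R^2}{4\kappa q}+8\lambda e^{2\lambda/\kappa}\Big).
\]
\end{lemma}

The inequality holds at each $x$ separately, which is why no symmetry of the design is needed. In the algorithm we evaluate \eqref{eq:score} at $(\tilde y,\tilde z)$, clip each $G_i$ to $[-M,M]$, and take $g=(G_1x,G_2x,G_3x)$ as the update for $(\mu',\delta',\eta')$.

\subsection{Estimation of the Variance and Final Fit}

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The density of $y$ given $x$ alone, and its DPD loss with $\alpha=1$ (Scott, 2001), are
\[
f_u(y)=\Lambda(k)\phi_\sigma(y-m-d)+\Lambda(-k)\phi_\sigma(y-m+d),\qquad
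\ell(u,y)=\int f_u^2-2f_u(y).
\]
The integral is Gaussian and has a closed form. Split the sample into four equal parts, one for each of the following steps.

\begin{description}
\item[Step 1.] For each $\sigma'$ in a fixed finite grid in $[1/B,B]$, run \eqref{eq:iht} with the clipped tilted score on $\Omega_0=\{\|\mu'\|,\|\delta'\|,\|\eta'\|\le B\}$, starting at zero.
\item[Step 2.] Select the fit $\theta'$ with the smallest average of $\ell(A_x\theta',\tilde y)$. Keep only its value of $\sigma'$.
\item[Step 3.] Repeat the run of Step 1 with this $\sigma'$. Call the result, together with $\sigma'$, the \emph{pilot}.
\item[Step 4.] Run \eqref{eq:iht} with $g=A_x^\top\nabla_u\ell(A_x\theta',\tilde y)$. Keep each of the four blocks of $\theta'$ within a small distance $\rho$ of the pilot, and keep $\sigma'\in[1/B,B]$. The output is $\hat\theta$.
\end{description}

The labels serve only to locate a neighborhood of the truth. Step 4 ignores them, so they leave no bias. The estimator $\check\eta$ is the output of \eqref{eq:iht} with $g=\{T(k')-\tilde z\}x$ on the ball of radius $B$. Every constraint set is a product of balls and intervals, so the total cost is $O(np)$.

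\section{Conclusion}\label{sec:conc}

In the joint model, bounded mislabeling changes neither the rate of estimation nor the order of the sample size and running time. The benefit of joint modeling for the classifier is that its error is governed by the cleaner response.

The results have limits. The constants are large, some come from compactness arguments, and they deteriorate quickly as $\pi_1+\pi_{-1}\to1$. We make no claim about performance in small samples. The tilted score relies on Gaussian regression errors, and $\epsilon_y$ must be below a small constant. The recorded predictors must satisfy A1, so gross leverage points are not covered. Finally, the lower bounds use the freedom in C1 to let contamination rates depend on $x$. With constant rates and unbounded designs, logarithmic improvements may be possible, as Diakonikolas et al.\ (2026) show for a single regression.

\section*{References}
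{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.
\item Azar, E. and Nadler, B. (2024). Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335.
\item Basu, A., Harris, I., Hjort, N. and Jones, M. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85.
\item Bickel, P. (1984). Robust regression based on infinitesimal neighbourhoods. \emph{Ann. Statist.} 12.
\item Blumensath, T. and Davies, M. (2009). Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 27.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.
\item Candocia, A., Varma, A. and Davenport, M. (2026). Provably learning mixtures of linear experts. arXiv:2611.05184.
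\item Chandrasekaran, G., Kontonis, V., Stavropoulos, K. and Tian, K. (2024). Learning noisy halfspaces with a margin: Massart is no harder than random. \emph{NeurIPS}.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.
\item Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and evolvability. \emph{NeurIPS}.
\item Chen, X., Hu, Y. and Lewbel, A. (2008). Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. \emph{Econom. Lett.} 100.
\item Collier, M., Jenatton, R., Kokiopoulou, E. and Berent, J. (2022). Transfer and marginalize: explaining away label noise with privileged information. arXiv:2202.09244.
\item Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. \emph{NeurIPS}.
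\item Deng, X. and Jin, R. (2015). QQ models: joint modeling for quantitative and qualitative quality responses in manufacturing systems. \emph{Technometrics} 57.
\item Diakonikolas, I., Gao, C., Kane, D., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Diakonikolas, I., Gouleakis, T. and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}.
\item Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.
\item Hahn, P. R. and Xia, M. (2016). A finite mixture model approach to regression under covariate misclassification. arXiv:1611.09408.
\item Im, H. and Grigas, P. (2023). Binary classification with instance and label dependent label noise. arXiv:2306.03402.
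\item Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}.
\item Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}.
\item Kang, L., Kang, X., Deng, X. and Jin, R. (2018). A Bayesian hierarchical model for quantitative and qualitative responses. \emph{J. Qual. Technol.} 50.
\item Lee, L.-F. and Porter, R. (1984). Switching regression models with imperfect sample separation information. \emph{Econometrica} 52.
\item Makkuva, A., Oh, S., Kannan, S. and Viswanath, P. (2019). Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. \emph{ICML}.
\item Scott, D. (2001). Parametric statistical modeling by minimum integrated square error. \emph{Technometrics} 43.
\item St\"adler, N., B\"uhlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. \emph{TEST} 19.
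\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, Y., Jin, R. and Kang, L. (2026). Robust joint modeling for data with continuous and binary responses. arXiv:2603.11524.
\item Wang, Z., Gu, Q., Ning, Y. and Liu, H. (2015). High dimensional EM algorithm: statistical optimization and asymptotic normality. \emph{NeurIPS}.
\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proof of Lemma~\ref{lem:iht}}

Constants in this proof depend on $(a,L)$. Put $\nu=a^2/L^2\le1$, $\gamma=a/L^2$ and $j_0=\lceil2\nu^{-1}\log n\rceil$. Choose an integer $K>6$ with $(1+\sqrt{6/(K-6)})^2\le1+\nu/8$. Since $n\ge r^{-2}$ is large, $n_j\ge n/(4j^2)$ for all $j\le j_0$.

Consider step $j$, and let $V$ and $V^+$ be the squared distances to $\vartheta^*$ before and after it. By \eqref{eq:drift},
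\[
\|\vartheta-\gamma F(\vartheta)-\vartheta^*\|^2\le(1-\nu)V+3\nu b^2 .
\]
Let $w=\vartheta-\gamma\bar g_j(\vartheta)$. Let $I_1$ be the set of retained coordinates, $I_0$ the support of $\vartheta^*$, and $I=I_0\cup I_1$. If any coordinate is discarded, then $|I_1\setminus I_0|\ge(K-6)s$, and every retained entry is at least as large in magnitude as every discarded one. Hence
\[
\|H_{Ks}w-w_I\|^2=\sum_{i\in I_0\setminus I_1}w_i^2\le\frac6{K-6}\sum_{i\in I_1\setminus I_0}w_i^2\le\frac6{K-6}\|(w-\vartheta^*)_I\|^2 .
\]
Projection onto $\Omega$ does not increase the distance to $\vartheta^*$, so $V^+\le(1+\nu/8)\|(w-\vartheta^*)_I\|^2$.

Let $Z_j$ be the largest norm of $\bar g_j(\vartheta)-F(\vartheta)$ on a set of at most $(K+6)s$ coordinates. Using $(X+Y)^2\le(1+\nu/4)X^2+(1+4/\nu)Y^2$ and $(1+\nu/8)(1+\nu/4)\le1+\nu/2$, we obtain
\[
V^+\le(1-\nu/2)V+\tfrac92\nu b^2+CZ_j^2 .
\]
The $(K+6)s$-sparse unit vectors have a $1/2$-net, taken support by support, of log-cardinality at most $CN$. The batch is independent of $\vartheta$. Bernstein's inequality and a union bound therefore give
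\[
Z_j\le C\Big(\sqrt{\frac{N+j}{n_j}}+\frac{N+j}{n_j}\Big)\le Cj^3r
\]
except with probability $e^{-N-j}/10$. These probabilities sum to less than $e^{-N}/10$. Unrolling the recursion bounds the final squared error by
\[
L^2/n+9b^2+Cr^2\sum_{j\ge1}(1-\nu/2)^{j-1}j^6\le9b^2+Cr^2 .\qquad\qed
\]

\section{Proof of Lemma~\ref{lem:tilt}}

Fix $x$ and put $h=m-m'$. The quantity to be bounded is
\begin{equation}\label{eq:split}
d'(d'-d)+\E\big[S\{2h+\zeta(z^\circ)(d-d')\}\mid x\big].
\end{equation}
By C2, $z^\circ$ differs from $z$ with conditional probability at most $\pi_z$. Checking $z=1$ and $z=-1$ gives
\begin{equation}\label{eq:zeta}
\kappa\le z\,\E[\zeta(z^\circ)\mid x,y,z]\le1 .
\end{equation}

\emph{Expansion into four terms.} Write $S=\sum_{j=\pm1}jS_j$, where
\[
S_j=\exp\{jt(y-m')-t|d'|-t^2\sigma'^2/2\}>0 .
\]
For $j,l\in\{-1,1\}$, put $P_{jl}=\Pb(z=jl\mid x)$ and $\xi_{jl}=jh+ld-|d'|$. The four $P_{jl}$ lie in $[q,1]$ and sum to $2$. The largest of the $\xi_{jl}$ is $\xi=|h|+|d|-|d'|$. Let $\chi=\exp\{t^2(\sigma^2-\sigma'^2)/2\}\in[1/2,2]$. The Gaussian moment generating function gives
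\[
\E[S_j\mathbf 1(z=jl)\mid x]=\chi P_{jl}e^{t\xi_{jl}} .
\]
Since $S_j$ is a positive function of $(x,y)$, \eqref{eq:zeta} shows that inserting $\zeta(z^\circ)$ multiplies this expectation by $jl\,c_{jl}$ for some $c_{jl}\in[\kappa,1]$. The expectation in \eqref{eq:split} thus equals $\chi\Sigma$, where
\[
\Sigma=\sum_{j,l}P_{jl}e^{t\xi_{jl}}\{2jh+c_{jl}\,l(d-d')\}
\ge\sum_{j,l}P_{jl}e^{t\xi_{jl}}\{(2-c_{jl})jh+c_{jl}\xi_{jl}\}.
\]
The inequality uses $l(d-d')\ge ld-|d'|=\xi_{jl}-jh$.

\emph{The terms in $h$.} Suppose that $2t|h|\ge\lambda$. For fixed $l$, the two terms containing $(2-c_{jl})jh$ sum to at least
\[
|h|\,e^{t(|h|+ld-|d'|)}\big(q-2e^{-2t|h|}\big)\ge0 .
\]
If instead $2t|h|<\lambda$, then $(2-c_{jl})jh\ge-\lambda/t$. In both cases,
\[
\Sigma\ge\frac1t\sum_{j,l}P_{jl}e^{t\xi_{jl}}(c_{jl}\,t\xi_{jl}-\lambda).
\]

\emph{The terms in $\xi$.} For every real $w$,
\[
e^w(c_{jl}w-\lambda)\ge\tfrac\kappa2w_+^2-2\lambda e^{2\lambda/\kappa}.
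\]
For $w\le0$ this holds because the left side is at least $-e^{-1}-\lambda$ and $\lambda>1$. For $w>0$ it follows by adding $e^w\kappa w/2\ge\kappa w^2/2$ and $e^w(\kappa w/2-\lambda)\ge-\lambda e^{2\lambda/\kappa}$. Consequently
\begin{equation}\label{eq:tiltpart}
\chi\Sigma\ge\frac{\kappa qt}{4}\,\xi_+^2-\frac{8\lambda e^{2\lambda/\kappa}}t .
\end{equation}

\emph{The shrinkage term.} We have $d^2+h^2\le(|d|+|h|)^2=d'^2+\xi R$. Therefore
\begin{equation}\label{eq:shrink}
2d'(d'-d)=(d'-d)^2+d'^2-d^2\ge(d'-d)^2+h^2-R\xi_+ .
\end{equation}
Substitute \eqref{eq:tiltpart} and \eqref{eq:shrink} into \eqref{eq:split}, and use $\kappa qt\,\xi_+^2/4-R\xi_+/2\ge-R^2/(4\kappa qt)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

By A1, a linear form in $x$ with bounded coefficient vector has bounded moments and exponential moments of every fixed order. We use this, with H\"older's inequality, without further comment.

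\subsection{A consequence of A3}

There is $c_0>0$ such that for every event $\mathcal A$ with $\Pb(\mathcal A^c)\le c_0$, the event $\mathcal G=\mathcal A\cap\{|d|\ge c_0\}$ satisfies
\begin{equation}\label{eq:small}
\Pb(\mathcal G)\ge c,\qquad\E[(x^\top v)^2\mathbf 1_{\mathcal G}]\ge c\|v\|^2\quad\text{for all }v .
\end{equation}
Indeed, for a unit vector $v$ and small $c_0$,
\[
\E[d^2(x^\top v)^2\mathbf 1_{\mathcal G^c}]\le Cc_0^2+C\sqrt{c_0}\le1/(2B).
\]
By A3, $\E[d^2(x^\top v)^2\mathbf 1_{\mathcal G}]\ge1/(2B)$. Both claims in \eqref{eq:small} now follow from the Cauchy--Schwarz inequality.

For $\|\eta'\|\le B$, take $\mathcal A=\{|k|,|k'|\le C\}$ with $C$ large. The function $T$ is increasing, and its derivative is bounded below on compact sets. Hence
\begin{equation}\label{eq:mono}
\E\big[\min(1,d^2)\{T(k')-T(k)\}(k'-k)\big]\ge c\|\eta'-\eta\|^2 .
\end{equation}

\subsection{The tilted score with an approximate variance}\label{sec:pilot}

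We prove the following claim. \emph{For every $\rho\in(0,1]$ there are $t$, $M$, $\tau(\rho)\in(0,\rho]$ and $c_\rho>0$ such that, if $|\sigma'-\sigma|\le\tau(\rho)$ and $r+\epsilon_y\le c_\rho$, the run of Step 1 at $\sigma'$ ends within $\rho$ of $\vartheta^*=(\mu,\delta,\eta)$ with probability at least $1-e^{-N}/10$.}

Take $\tau(\rho)=\min\{\rho,1/(2Bt^2)\}$, so that Lemma~\ref{lem:tilt} applies. Fix $\vartheta=(\mu',\delta',\eta')\in\Omega_0$, and put $U_1^2=\|\mu'-\mu\|^2+\|\delta'-\delta\|^2$ and $U_2=\|\eta'-\eta\|$.

First evaluate $G=(G_1,G_2,G_3)$ at $(y,z^\circ)$, without clipping. Since $1/q=1+e^{|k|}$, the remainder in Lemma~\ref{lem:tilt} has expectation at most $C/t$. By \eqref{eq:small},
\[
\E[G_1(m'-m)+G_2(d'-d)]\ge cU_1^2-C/t .
\]
Next, $\E[y\mid x]=m+dT(k)$ gives
\[
\gamma_0^{-1}\E[G_3\mid x]=d^2\{T(k')-T(k)\}+d'(m'-m)+(d'^2-d^2)T(k')-d(d'-d)T(k).
\]
By \eqref{eq:mono}, $\E[G_3(k'-k)]\ge\gamma_0(cU_2^2-CU_1U_2)$. Fix $\gamma_0$ small. The sum of the two bounds is then at least $a\|\vartheta-\vartheta^*\|^2-C/t$, where $a>0$ does not depend on $t$.

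We have $\E\|G\|^4\le C_t$ uniformly on $\Omega_0$, so clipping changes $G$ by at most $C_t/M$ in $L^2$. Replacing $(y,z^\circ)$ by $(\tilde y,\tilde z)$ changes each clipped coordinate by at most $2M$, and only when $\tilde y\ne y$. The field used by the algorithm therefore satisfies
\[
\langle F(\vartheta),\vartheta-\vartheta^*\rangle\ge a\|\vartheta-\vartheta^*\|^2-C/t-C_t/M-CM\epsilon_y .
\]
Choose $t$, then $M$, then $c_\rho$, so that the three error terms sum to at most $ab^2$ with $b=\rho/6$. The clipped score is bounded, so the remaining hypotheses of Lemma~\ref{lem:iht} hold with $L=CM/\rho$. The error is at most $\rho/2+C'r$, which is at most $\rho$ after decreasing $c_\rho$. This proves the claim.

\subsection{Selection of the variance}\label{sec:var}

For $\theta'\in\Omega_0\times[1/B,B]$, let
\[
\mathcal D(\theta')=\E\ell(u',y)-\E\ell(u,y)=\E\int(f_{u'}-f_u)^2 .
\]
The derivatives of $f_u$ in $u$ are bounded in $L^2(dy)$, so $\mathcal D(\theta')\le C\|\theta'-\theta\|^2$.

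Conversely, for each $\tau>0$ there is $c_\tau>0$ such that $\mathcal D(\theta')\ge c_\tau$ whenever $|\sigma'-\sigma|\ge\tau$. To see this, note that $f_u=f_{u'}$ forces $\sigma=\sigma'$. Otherwise, canceling a Gaussian factor from the characteristic functions would equate a discrete law with a law having a density. By continuity, $\int(f_{u'}-f_u)^2$ is bounded below on the compact set $\{\|u\|,\|u'\|\le C,\ |\sigma'-\sigma|\ge\tau\}$, with $\sigma,\sigma'\in[1/B,B]$. For large $C$, the pair $(u,u')$ lies in this set with probability at least $1/2$.

Given $\rho$, put $\tau=\tau(\rho/2)$. In Step 1, use accuracy $\rho_1$ and a grid of mesh $\tau(\rho_1)$. By Section~\ref{sec:pilot}, the fit at the grid point nearest $\sigma$ is within $2\rho_1$ of $\theta$. The loss $\ell$ is bounded, and the number of fits is a constant. By Hoeffding's inequality, except with probability $e^{-N}/10$, every average in Step 2 is within $C_{\rho_1}r+C\epsilon_y$ of $\E\ell(u',y)$. The selected fit thus has
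\[
\mathcal D\le C\rho_1^2+2C_{\rho_1}r+C\epsilon_y<c_\tau,
\]
provided we take $\rho_1$ small and then $r+\epsilon_y$ small. Its $\sigma'$ is therefore within $\tau$ of $\sigma$. Step 3, run with accuracy $\rho/2$, returns a pilot within $\rho$ of $\theta$.

\subsection{The final fit}\label{sec:final}

We include a weight $\Delta\in(0,1]$ for later use. In Theorem~\ref{thm:upper} the weight is $\Delta=1$. For $v=(v_\mu,v_\delta,v_\eta,v_\sigma)$, put
\[
\|v\|_\Delta^2=\|v_\mu\|^2+\|v_\delta\|^2+\Delta^2\|v_\eta\|^2+v_\sigma^2 .
\]
Regard $f_\theta=f_{A_x\theta}(y)$ as an element of $L^2(\Pb_x\otimes dy)$, with norm $\|\cdot\|_*$. Let $\dot f_\theta[v]$ and $\ddot f_\theta[v]$ be its first and second derivatives along $v$.

Condition on a successful pilot. The convex constraint set $\Omega$ of Step 4 contains $\theta$, and
\begin{equation}\label{eq:region}
\|\theta'-\theta\|\le C\rho,\qquad\|\delta'\|\le C\Delta\qquad(\theta'\in\Omega).
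\end{equation}
We also have the information inequality
\begin{equation}\label{eq:info}
\|\dot f_\theta[v]\|_*\ge c\|v\|_\Delta .
\end{equation}

To prove \eqref{eq:info} under A3, write $\phi_\pm=\phi_\sigma(y-m\mp d)$ and $P_\pm=\Lambda(\pm k)$. For $w\in\R^4$,
\[
w^\top\nabla_uf_u=\sum_\pm P_\pm\big\{\sigma w_4\,\partial_y^2\phi_\pm-(w_1\pm w_2)\,\partial_y\phi_\pm\big\}+P_+P_-w_3(\phi_+-\phi_-).
\]
When $d\ne0$, the six functions $\phi_\pm,\partial_y\phi_\pm,\partial_y^2\phi_\pm$ are linearly independent. Hence $J(u)=\int\nabla_uf_u\nabla_uf_u^\top$ is positive definite. By compactness, $J(u)\succeq cI_4$ when $\|u\|\le C$ and $|d|\ge c_0$. Now \eqref{eq:small} gives \eqref{eq:info} with $\Delta=1$.

We next show that \eqref{eq:region} and \eqref{eq:info} imply
\begin{equation}\label{eq:weighted}
\|\hat\theta-\theta\|_\Delta\le C(r+\epsilon_y),
\end{equation}
where the gradient step of Step 4 is taken in the coordinates $(\mu,\delta,\Delta\eta,\sigma)$.

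The derivatives of $f_u$ in $u$ of order at most two are uniformly bounded in $L^2(dy)$ and $L^\infty(dy)$. In these norms $\partial_kf_u$ and $\partial_k^2f_u$ are at most $C|d|$, since both are bounded multiples of $\phi_+-\phi_-$. By \eqref{eq:region}, for $\theta'\in\Omega$ and all $v$,
\[
\|\dot f_{\theta'}[v]\|_*\le C\|v\|_\Delta,\qquad\|\ddot f_{\theta'}[v]\|_*\le C\|v\|\,\|v\|_\Delta .
\]
Take $v=\theta'-\theta$. By Taylor's theorem, both $f_{\theta'}-f_\theta$ and $\dot f_{\theta'}[v]$ are within $C\rho\|v\|_\Delta$ of $\dot f_\theta[v]$. The mean gradient $F_0$ on clean data satisfies
\[
\langle F_0(\theta'),w\rangle=2\langle f_{\theta'}-f_\theta,\ \dot f_{\theta'}[w]\rangle_* .
\]
Fix $\rho$ small enough. Then \eqref{eq:info} gives, for all $w$,
\[
\langle F_0(\theta'),v\rangle\ge c\|v\|_\Delta^2,\qquad|\langle F_0(\theta'),w\rangle|\le C\|v\|_\Delta\|w\|_\Delta .
\]
Whatever the value of the response,
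\[
|w^\top g|\le C\big(|x^\top w_\mu|+|x^\top w_\delta|+|d'|\,|x^\top w_\eta|+|w_\sigma|\big).
\]
This envelope depends only on $x$ and has $\psi_1$-norm at most $C\|w\|_\Delta$. By C1 and the Cauchy--Schwarz inequality, outliers change $\langle F_0(\theta'),w\rangle$ by at most $C\epsilon_y\|w\|_\Delta$. In the rescaled coordinates, Lemma~\ref{lem:iht} therefore applies with constant $a,L$ and with $b=C\epsilon_y$. This proves \eqref{eq:weighted}, and hence \eqref{eq:main}.

Finally, consider $\check\eta$. Its clean mean field is $\E[\{T(k')-T(k)\}x]$. This has norm at most $C\|\eta'-\eta\|$, and by \eqref{eq:mono} its inner product with $\eta'-\eta$ is at least $c\|\eta'-\eta\|^2$. Mislabeling changes it by at most $C\epsilon_z$ in norm. Lemma~\ref{lem:iht} with $b=C\epsilon_z$ gives \eqref{eq:label}. The five failure events have total probability less than $e^{-N}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

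We use Fano's method in the following form (Tsybakov, 2009, Theorem 2.5). Let $\theta_0,\dots,\theta_Q$, with $Q\ge2$, be pairwise at distance at least $2a$. Suppose that each sample law has Kullback--Leibler divergence at most $(\log Q)/16$ from that of $\theta_0$. Then every estimator errs by at least $a$, with probability at least an absolute constant, under one of these laws.

The sparse Varshamov--Gilbert bound provides $\lfloor s/2\rfloor$-sparse unit vectors $v_1,\dots,v_Q$, with $Q\ge2$, that are pairwise $1/2$-separated and satisfy $\log Q\ge cs\log(ep/s)$. For $h\le c$, adding $hv_j$ to $\beta_0$, $\omega_0$ or $\eta_0$ preserves A2--A3. The contamination terms come from the two-point argument of Chen, Gao and Ren (2018), in which two parameters produce the same recorded law.

\emph{Part 1.} On clean data, each of these perturbations has divergence at most $Ch^2$ per observation. Taking $h=cr_0$ gives the lower bound $r_0$ for all three parameters.

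Next let $\beta_1=\beta_0+hv_1$. Leave $z$ unchanged and, given $(x,z)$, couple $y$ maximally with a response $\tilde y$ from the model with $\beta_1$. Then $e_y(x)\le h|x^\top v_1|/\sigma$, so $h=c\epsilon_y$ is admissible. The recorded law is the clean law under $\beta_1$. This gives the lower bound $\epsilon_y$ for $\beta$, and the same argument applies to $\omega$.

For the classifier, let $\eta_1=\eta_0+hv_1$. Given $x$, couple $z$ maximally with a label $z_1$ drawn under $\eta_1$, independently of the regression error. Put $y_1=y$ if $z_1=z$. Otherwise draw $y_1$ afresh from the regression of class $z_1$. Then $(x,y_1,z_1)$ has the clean law under $\eta_1$. Record $(\tilde y,\tilde z)=(y_1,z_1)$. We have $e_y=e_z\le h|x^\top v_1|/4$, and C2 holds because the label changes only when $y$ does. Thus $h=c\min(\epsilon_y,\epsilon_z)$ is admissible. The larger of two lower bounds is at least half their sum, which completes Part 1.

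\emph{Part 2.} Put $\tilde y=y$, and let $\tilde z=1$ with probability $\pi_{-1}$, independently of everything else. The two error probabilities are $\pi_{-1}$ and $1-\pi_{-1}\le\pi_1$. The law of $(x,y)$ is the same under the two stated parameters, and so is the recorded law.

\emph{Part 3.} Use the coupling of $(y,z)$ and $(y_1,z_1)$ above with $\eta_1=(1-\epsilon)\eta_0$, but record $(y,z_1)$. With $k=x^\top\eta_0$,
\[
\Pb(z_1\ne z\mid x)=|\Lambda(k)-\Lambda((1-\epsilon)k)|\le\epsilon|k|e^{-|k|/2}\le\epsilon .
\]
Relative to $(y,z)$, only the label is altered. Changes occur only in the more probable class, so their conditional probability is at most $2\epsilon$ and C2 holds. Relative to $(y_1,z_1)$, only the continuous response is altered, with probability at most $\epsilon$ given $x$. \qed

\section{Proof of Theorem~\ref{thm:weak}}

\subsection{Upper bounds}

For the Gaussian design, $\E xx^\top=I_p$, and \eqref{eq:mono} holds without the factor $\min(1,d^2)$. The bound \eqref{eq:label} follows as before.

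For the pilot, set $\pi_{\pm1}=0$, use $z$ in place of $z^\circ$, and count every altered row as an outlier. This replaces $\epsilon_y$ by $\epsilon_y+\epsilon_z$. Also replace $G_3$ by $T(k')-z$. Sections~\ref{sec:pilot} and~\ref{sec:var} then apply without A3 and give a pilot within $\rho$ of $\theta$.

If $\Delta\le\rho$, constrain $\delta'$ in Step 4 to the ball of radius $\Delta$ about zero. Otherwise keep the ball about the pilot, on which $\|\delta'\|\le\Delta+2\rho\le3\Delta$. In both cases \eqref{eq:region} holds. The upper bounds then follow from \eqref{eq:weighted}, once we prove \eqref{eq:info} uniformly in $\Delta$.

Write $\delta=\Delta\bar\delta$ and $v_\eta=\bar v/\Delta$, and normalize $(v_\mu,v_\delta,\bar v,v_\sigma)$ to have unit length. Only six vectors are involved, so by rotation invariance we may take $p=6$ and ignore sparsity. If we allow $\Delta=0$, all the variables range over a compact set. By dominated convergence, $\|\dot f_\theta[v]\|_*$ extends continuously to this set. It is positive for $\Delta>0$, because $J(u)$ is positive definite almost surely. At $\Delta=0$, the function $\dot f_\theta[v]$ becomes
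\[
\sigma v_\sigma\,\partial_y^2\phi_\sigma(y-m)-\big\{x^\top v_\mu+T(k)\,x^\top v_\delta+2P_+P_-(x^\top\bar\delta)(x^\top\bar v)\big\}\,\partial_y\phi_\sigma(y-m).
\]
Suppose that this vanishes. Then $v_\sigma=0$ and the expression in braces is zero for all $x$. Its first term is odd in $x$ and the other two are even, so $v_\mu=0$. Since $\eta\ne0$, almost every ray has $k\ne0$. Along such a ray $|T(k)|\to1$ and $P_+P_-$ decays exponentially, so $v_\delta=0$. It follows that $(x^\top\bar\delta)(x^\top\bar v)\equiv0$, so $\bar v=0$. This contradicts the normalization. Compactness now gives \eqref{eq:info}.

\subsection{Lower bounds}

Let $\mathbf e_1$ be the first coordinate vector. Take $\mu_0=0$, $\delta_0=\Delta\mathbf e_1$, $\eta_0=\mathbf e_1$ and $\sigma=1$. Perturbing $\mu$ as in the proof of Theorem~\ref{thm:lower} gives the lower bound $r_0+\epsilon_y$ for $\beta$ and $\omega$. Perturbing $\eta$ on clean data gives $r_0$. Since $\Delta\le1$, it remains to prove the lower bounds $\min(\epsilon_z,\epsilon_y/\Delta)$ and $\min(\epsilon_z,r_0/\Delta)$ for $\eta$.

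For the first, use the coupling from Part 1 of Theorem~\ref{thm:lower}, but couple $y_1$ maximally with $y$ when the labels differ. Then $e_z\le h|x^\top v_1|/4$ and $e_y\le2|d|e_z$. Thus $h=c\min(\epsilon_z,\epsilon_y/\Delta)$ is admissible.

For the second, let $\eta_j=\eta_0+hv_j$ with $h=c\min(\epsilon_z,r_0/\Delta)$. Under $\eta_j$,
\[
\Pb(z=1\mid x,y)=\Lambda(x^\top\eta_j+2yd).
\]
Leave $y$ unchanged, and couple $z$ maximally with a label $\tilde z$ that has this conditional law under $\eta_0$. Then $e_z\le h|x^\top v_j|/4$, which is admissible. The recorded laws now differ only in the density of $y$ given $x$. Under $\eta_0$ that density is at least $q(\phi_++\phi_-)$, where $1/q=1+e^{|x_1|}$. Moreover,
\[
\int\frac{(\phi_+-\phi_-)^2}{\phi_++\phi_-}\le2\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le2d^2 .
\]
The $\chi^2$ divergence per observation, and hence the Kullback--Leibler divergence, is therefore at most
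\[
h^2\,\E[(x^\top v_j)^2d^2/q]\le Ch^2\Delta^2 .
\]
Fano's method completes the proof. \qed

\section{Proof of Proposition~\ref{prop:dpd}}

The joint density is $f(y,z)=\Lambda(zk)\phi_\sigma(y-m-zd)$, and the population criterion is
\[
Q_\alpha=\E\Big[\sum_{j=\pm1}\int f^{1+\alpha}(w,j)\,dw-\Big(1+\frac1\alpha\Big)f^\alpha(y,\tilde z)\Big].
\]
Its gradient at the truth vanishes when $\epsilon=0$. With $\Psi(y,z)=z\Lambda(-zk)f^\alpha(y,z)$, we thus have
\[
\nabla_\eta Q_\alpha=(1+\alpha)\,\epsilon\,\E\big[\{\Psi(y,z)-\Psi(y,-z)\}x\big].
\]
Let $I_0=\int\phi_\sigma^{1+\alpha}$ and $I_1=\int\phi_\sigma(w-d)\phi_\sigma^\alpha(w+d)\,dw$, both positive. Averaging over $(y,z)$ given $x$ yields
\[
\eta^\top\nabla_\eta Q_\alpha=(1+\alpha)\epsilon\,\E\Big[k\big\{I_0P_+P_-(P_+^\alpha-P_-^\alpha)+I_1(P_+P_-)^\alpha(P_+^{2-\alpha}-P_-^{2-\alpha})\big\}\Big].
\]
For $0<\alpha\le2$, the integrand is positive whenever $k\ne0$. That event has positive probability, by A3 and $\eta\ne0$. Hence the gradient is nonzero. \qed

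\end{document}
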